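# Proximal Decomposition in $O(\sqrt n\,\log(1/\epsilon))$ Parallel Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized variable metric decomposition method for minimizing $h+f$ on $\mathbb R^n$, where $h$ is closed proper convex and $f$ is convex and Lipschitz. In round $k$ it solves, exactly and in parallel, $O(n^2\log(k+1))$ proximal subproblems, each involving only one of the two functions. Given bounds on the Lipschitz constant and on the norm of a minimizer, it converges linearly with ratio $1-c/\sqrt n$, with any prescribed probability less than one. Here $c$ is an absolute constant. No smoothness, strong convexity, error bound or barrier function is needed. We also show that the number of rounds is nearly optimal. For relative accuracy $e^{-n}\le\epsilon\le 1/n$, every randomized method with polynomially many subproblems per round needs $\Omega(\sqrt{n/\log n}\,\log(1/\epsilon))$ rounds, even if it may minimize either function plus an arbitrary supercoercive convex model. The method extends to block separable problems, including scenario formulations of stochastic programs.

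**Key words.** Convex programming, decomposition, proximal methods, variable metric, parallel complexity, lower bounds, stochastic programming.

## 1 Introduction

We study the number of coordination rounds needed to solve the problem

$$\text{minimize}\quad F(x):=h(x)+f(x), \tag{1.1}$$

when the closed proper convex function $h:\mathbb R^n\to(-\infty,+\infty]$ and the convex function $f:\mathbb R^n\to\mathbb R$ can only be handled separately. The alternating linearization method of Kiwiel, Rosa and Ruszczyński [KRR95] accesses them through subproblems of the form

$$\min_y\{h(y)-\langle c,y\rangle+\tfrac12\langle y,Hy\rangle\}\quad\text{and}\quad\min_y\{f(y)-\langle c,y\rangle+\tfrac12\langle y,Hy\rangle\}, \tag{1.2}$$

with $H$ an adjustable multiple of the identity. For the dual version of their method, they report rapid initial progress and a slow tail, which they attribute to nonsmoothness. We ask whether a better choice of $c$ and $H$ can remove the tail for every problem of the form (1.1), and how fast any method of this kind can be.

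Call a batch of subproblems that can be solved simultaneously a *round*. Suppose $f$ is $G$-Lipschitz and $F$ has a minimizer of norm at most $D$, with $G$ and $D$ known. We give rules for choosing positive definite matrices $H$ and random vectors $c$ such that, with probability at least $1-\delta$, the point $\bar x^k$ available after $k$ rounds satisfies

$$F(\bar x^k)-\min F\le C\,GD\,\bigl(1-c_0/\sqrt n\bigr)^k\qquad\text{for all }k. \tag{1.3}$$

The constants $C,c_0>0$ are absolute, and round $k$ contains $O(n^2\log((k+1)/\delta))$ subproblems (Corollary 4.6).

Conversely, allow the quadratic in (1.2) to be replaced by any supercoercive convex function. This covers cutting plane models, trust regions and subgradient evaluations. With polynomially many subproblems per round, reaching accuracy $\epsilon GD$ for $e^{-n}\le\epsilon\le1/n$ still takes $\Omega(\sqrt{n/\log n}\,\log(1/\epsilon))$ rounds. For $e^{-n}\le\epsilon\le1/2$, the optimal number of rounds is $\min\{1/\epsilon,\sqrt n\log(1/\epsilon)\}$ up to a power of $\log n$ (Corollary 5.5).

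We develop the method for the more general problem

$$\min\Bigl\{\varphi(x):=\sum_{j=1}^N\varphi_j(x_j):\ x=(x_1,\dots,x_N)\in\mathcal L\Bigr\}, \tag{1.4}$$

where the $\varphi_j$ are closed proper convex and $\mathcal L$ is a known subspace of $\mathbb R^m$.

**Example 1.1.** Problem (1.1) corresponds to $m=2n$, $\varphi_1=h$, $\varphi_2=f$ and $\mathcal L=\{x_1=x_2\}$.

**Example 1.2.** In scenario decomposition [RoW91], $\varphi_j$ is the weighted cost of scenario $j$ and $\mathcal L$ expresses nonanticipativity. Variables private to one scenario can be minimized out, so they do not contribute to $m$.

Earlier work falls into three groups. Splitting methods [EcB92, Spi85] attain accuracy $\epsilon GD$ in $O(1/\epsilon)$ iterations after averaging; see, e.g., [ChP11]. This is optimal for Euclidean proximal oracles in sufficiently high dimension [WoS16]; see also [ArS15]. Variable metrics have a long history [BGLS95, CoV14] and are still being developed [ZGU26]. The linear rates known to us for such methods depend on the conditioning of the problem, as in [GiB17].

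Cutting plane methods need $O(n\log(1/\epsilon))$ sequential subgradients, whatever the conditioning [NeY83]. With polynomially many subgradients per round, a setting introduced in [Nem94], randomized smoothing [DBW12] leads to $\tilde O(n^{1/3}\epsilon^{-2/3})$ rounds [BJLLS19]. For $\epsilon\le 1/n$ this does not improve on cutting planes. The paper [BJLLS19] also proves a lower bound of $\tilde\Omega(\sqrt n)$ rounds for subgradient oracles.

Interior point methods [NeN94] and their decomposition variants [Zha01] have square root iteration bounds, but they must evaluate a self-concordant barrier. Simulated annealing [KaV06, AbH16] follows a central path in $\tilde O(\sqrt n)$ phases, each containing a long sequential random walk.

Our method also follows a path, but each step takes a single batch of ordinary proximal subproblems. We perturb $c$ by Gaussian noise and adjust the metric until the averaged primal and dual responses to the noise balance. The central observation is that this adjustment reduces a small imbalance by a universal factor, because the Gaussian Poincaré constant is $1/2$ on functions orthogonal to the affine ones. The balance conditions resemble those of Gaussian variational approximation [OpA09], but they are imposed in Minty's parametrization of the subdifferential [Min62]. The lower bound borrows the idea of a shielding wall from [BJLLS19]. Here both a function and its conjugate must be shielded, and the walls must be renewed at every scale.

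The gain is in the number of rounds. The total number of subproblems exceeds the number of subgradients used by the best cutting plane methods. We assume exact arithmetic throughout and report no experiments.

The centering step is analyzed in §2. The method is stated in §3, and (1.3) is proved in §4. The lower bound is proved in §5, and §6 returns to Example 1.2.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For a random vector, $\|w\|_2=(\mathbb E|w|^2)^{1/2}$. The vector $Z$ is standard Gaussian in $\mathbb R^m$. The letter $C$ and the symbol $O(\cdot)$ denote absolute constants and bounds, which may change from line to line.

## 2 Centering by Gaussian perturbation

Let $\Gamma$ be the graph of $\partial\varphi$. For $0<\alpha\le1$ put

$$\Gamma_\alpha=\{(y+\alpha s,\ s+\alpha y):(y,s)\in\Gamma\}.$$

This is a form of self-dual regularization; cf. [Goe08]. Let $(\Delta y,\Delta s)$ be the difference of two points of $\Gamma$, and let $(\Delta\xi,\Delta\eta)$ be the corresponding difference in $\Gamma_\alpha$. Expanding and using $\langle\Delta y,\Delta s\rangle\ge0$, we get

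$$\langle\Delta\xi,\Delta\eta\rangle\ge\tfrac\alpha2\bigl(|\Delta\xi|^2+|\Delta\eta|^2\bigr),\qquad|\Delta y|\le|\Delta\xi|,\qquad|\Delta s|\le|\Delta\eta|. \tag{2.1}$$

A *state* is a quadruple $(x,g,S,\alpha)$ with $x\in\mathcal L$, $g\in\mathcal L^\perp$, $\alpha\in(0,1]$, and $S$ an invertible matrix that is block diagonal with the blocks of (1.4). We always write $\sigma=\sqrt{\alpha/m}$. With $W=S^{-T}S^{-1}$, define

$$H=(I+\alpha W)^{-1}(W+\alpha I),\qquad c(z)=(I+\alpha W)^{-1}\bigl(Wx+g+2\sigma S^{-T}z\bigr).$$

The matrix $H$ is symmetric, positive definite and block diagonal. For $z\in\mathbb R^m$ let

$$y(z)=\arg\min_y\{\varphi(y)-\langle c(z),y\rangle+\tfrac12\langle y,Hy\rangle\},\qquad s(z)=c(z)-Hy(z), \tag{2.2}$$

$$U(z)=\sigma^{-1}S^{-1}\bigl(y(z)+\alpha s(z)-x\bigr)-z. \tag{2.3}$$

Problem (2.2) splits into $N$ independent subproblems of type (1.2).

**Lemma 2.1.** *For each $z$, the vector $u=U(z)$ is the only one for which*

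$$(\xi,\eta):=\bigl(x+\sigma S(z+u),\ g+\sigma S^{-T}(z-u)\bigr)\in\Gamma_\alpha, \tag{2.4}$$

*and then $(\xi,\eta)=(y(z)+\alpha s(z),\,s(z)+\alpha y(z))$. The map $U$ is nonexpansive, acts separately on the blocks, and is a gradient.*

**Proof.** A pair $(\xi,\eta)$ has the form in (2.4) for some $u$ if and only if $W\xi+\eta=Wx+g+2\sigma S^{-T}z$. For $(\xi,\eta)=(y+\alpha s,s+\alpha y)$ this equation reads $s+Hy=c(z)$. Together with $s\in\partial\varphi(y)$, it is the optimality condition of the strongly convex problem (2.2). This proves the first assertion.

Next, $0\le\langle\Delta\xi,\Delta\eta\rangle=\sigma^2(|\Delta z|^2-|\Delta u|^2)$, so $U$ is nonexpansive. Separability is clear.

Finally, $y(z)=\nabla\chi(c(z))$, where $\chi$ is the conjugate of $\varphi+\frac12\langle\cdot,H\cdot\rangle$. Put $A=(I+\alpha W)^{-1}S^{-T}$, so that $c(z)=c(0)+2\sigma Az$. Since $I-\alpha H=(1-\alpha^2)(I+\alpha W)^{-1}$, we have

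$$S^{-1}\xi=\alpha S^{-1}c(z)+(1-\alpha^2)A^T\nabla\chi(c(z)).$$

The matrix $S^{-1}A$ is symmetric, so both terms are gradients in $z$. □

The *moments* and the *residual* of the state are

$$a=\mathbb E\,U(Z),\qquad J=\mathbb E\,U(Z)Z^T,\qquad\rho=\bigl(\tfrac32|a|^2+\|J\|_F^2\bigr)^{1/2}.$$

Gaussian integration by parts gives $J=\mathbb E\nabla U(Z)$. Hence $J$ is symmetric and block diagonal. We shall keep $\rho$ small while $\alpha$ decreases.

**Remark 2.2.** Take $m=1$, let $\varphi$ be the indicator function of $[0,\infty)$, and use $\Gamma$ in place of $\Gamma_\alpha$. Then $U(z)=\max\{-z-x/(\sigma S),\ z+gS/\sigma\}$ for $S>0$, and $\rho=0$ implies $-xg=2\sigma^2/\pi$. This is the usual central path equation. The condition $\rho=0$ extends it to functions for which no barrier is available.

**Lemma 2.3.** *The following hold in every state:*

(i) *$|\mathbb Ew|^2+\|\mathbb EwZ^T\|_F^2\le\|w\|_2^2$ for every square integrable $w=w(Z)\in\mathbb R^m$;*

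(ii) *$\|J\|\le1$, and $\|AU(Z)\|_2^2\le\|A\|_F^2\bigl(\frac12+\frac12\|J\|^2+|a|^2\bigr)$ for every matrix $A$;*

(iii) *$|\mathbb E\,U(Z+b)-a-Jb|\le|b|^2/2$ for every $b\in\mathbb R^m$.*

**Proof.** Assertion (i) is Bessel's inequality for the orthonormal system $1,Z_1,\dots,Z_m$.

The bound $\|J\|\le1$ follows from $J=\mathbb E\nabla U(Z)$. For a unit vector $v$, let $\beta_k$ be the squared norm of the degree $k$ Hermite component of $\zeta=\langle v,U(Z)\rangle$. Then $\sum_k k\beta_k=\mathbb E|\nabla\zeta|^2\le1$, $\beta_0=\langle v,a\rangle^2$ and $\beta_1=|Jv|^2$. Hence

$$\mathbb E\zeta^2=\sum_k\beta_k\le\beta_0+\tfrac12\beta_1+\tfrac12.$$

Applying this to the rows of $A$ gives (ii).

The derivative of $t\mapsto\mathbb E\,U(Z+tb)$ is $J_tb$, where $J_t=\mathbb E\,U(Z+tb)Z^T$. By (i) and nonexpansiveness, $\|J_t-J\|_F\le t|b|$. Integration over $[0,1]$ gives (iii). □

Let $P$ be the orthogonal projector onto $S^{-1}\mathcal L$, and let $R=2P-I$. Given an estimate $\hat a$ of $a$ and a symmetric block diagonal estimate $\hat J$ of $J$, the *centering step* keeps $\alpha$ and sets

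$$x^+=x+2\sigma SP\hat a,\qquad g^+=g-2\sigma S^{-T}(I-P)\hat a,\qquad S^+=S\exp(\hat J). \tag{2.5}$$

The result is again a state. When $\hat a=a$, the point $x^+$ minimizes $\langle\mathbb E\eta,\cdot\rangle+\frac12|S^{-1}(\cdot-\mathbb E\xi)|^2$ over $\mathcal L$, where $(\xi,\eta)$ is given by (2.4) at $z=Z$. Thus $\varphi$ is replaced by a linearization, as in [KRR95], but the linearization is an average.

**Theorem 2.4.** *There is an absolute constant $r_0>0$ with the following property. If $\rho\le r\le r_0$ and $|\hat a-a|+\|\hat J-J\|_F\le r^2$, then the residual after the centering step is at most $0.9\,r$.*

**Proof.** Mark the quantities of the new state by $+$, and abbreviate $U^+(Z)$ to $U^+$. Put $b=R\hat a$. Then $|b|=|\hat a|\le2r$ and $\|\hat J\|_F\le2r$.

Express the point (2.4) of the new state in the coordinates $(z,u)$ of the old one. By Lemma 2.1, this gives the exact identity

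$$\hat a+(\sinh\hat J)Z+(\cosh\hat J)U^+=U\bigl(b+(\cosh\hat J)Z+(\sinh\hat J)U^+\bigr).$$

The matrices $\cosh\hat J-I$ and $\sinh\hat J-\hat J$ have Frobenius norm $O(r^2)$. For any matrix $A$ we have $\|AZ\|_2=\|A\|_F$ and, by Lemma 2.3(ii), $\|AU^+\|_2\le\|A\|_F(1+|a^+|)$. Since $U$ is nonexpansive, it follows that

$$U^+=U(Z)-\hat a-\hat JZ+w+e,\qquad\|e\|_2\le Cr^2(1+|a^+|), \tag{2.6}$$

where $w=U(Z+b+\hat JU^+)-U(Z)$ satisfies $|w|\le|b+\hat JU^+|$.

Taking expectations in (2.6) gives $|a^+|\le Cr(1+|a^+|)$. So $|a^+|=O(r)$ if $r_0$ is small. Then $\|U^+-U(Z)\|_2=O(r)$, and Lemma 2.3(i) gives $\|J^+\|_F=O(r)$. Applying Lemma 2.3(ii) to the new state once more, we obtain

$$\|\hat JU^+\|_2^2\le\tfrac12\|J\|_F^2+O(r^3). \tag{2.7}$$

Consequently,

$$\|w\|_2^2\le|b|^2+2\langle b,\hat Ja^+\rangle+\|\hat JU^+\|_2^2\le|a|^2+\tfrac12\|J\|_F^2+O(r^3).$$

By (2.6), both $|a^+-\mathbb Ew|$ and $\|J^+-\mathbb EwZ^T\|_F$ are $O(r^2)$. Lemma 2.3(i) therefore yields

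$$|a^+|^2+\|J^+\|_F^2\le|a|^2+\tfrac12\|J\|_F^2+O(r^3). \tag{2.8}$$

The vector $a^+$ satisfies a second bound. By Lemma 2.3(iii), the mean of $U(Z+b)-U(Z)$ has norm $O(r^2)$. This random vector differs from $w$ by at most $|\hat JU^+|$. Hence (2.7) gives

$$|a^+|^2\le\tfrac12\|J\|_F^2+O(r^3). \tag{2.9}$$

Adding half of (2.9) to (2.8), we get

$$(\rho^+)^2\le|a|^2+\tfrac34\|J\|_F^2+O(r^3)\le\tfrac34r^2+O(r^3).$$

This is at most $0.81r^2$ if $r_0$ is small. □

## 3 The decomposition method

We assume that (1.4) has a primal-dual solution with known bounds $D,G>0$:

$$x^*\in\mathcal L,\qquad g^*\in\mathcal L^\perp\cap\partial\varphi(x^*),\qquad|x^*|\le D,\qquad|g^*|\le G. \tag{3.1}$$

Replacing $\varphi$ by $\varphi(D\,\cdot)/(GD)$, we take $D=G=1$ in the algorithm and in Lemmas 4.1–4.4. The absolute constants $c_1\in(0,1/2]$ and $C_1$ below are fixed in §4.

**Algorithm 3.1.**

**Step 0:** Choose $\delta\in(0,1)$. Set $x=g=0$, $S=I$, $\alpha=1$, $\theta=c_1/\sqrt m$ and $k=1$.

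**Step 1:** Let $M=\lceil C_1m^2\ln((k+1)/\delta)\rceil$. Draw independent standard Gaussian vectors $z^1,\dots,z^M$. In parallel, compute $y^i=y(z^i)$ and $u^i=U(z^i)$ from (2.2)–(2.3).

**Step 2:** Solve the linear program

$$\min\Bigl\{\sum_i\lambda_i|z^i|^2:\ \sum_i\lambda_i(z^i-Ru^i)=0,\ \sum_i\lambda_i=1,\ \lambda\ge0\Bigr\}. \tag{3.2}$$

If it is infeasible, take equal weights. Report $\bar y^k=\sum_i\lambda_iy^i$.

**Step 3:** Let $\hat a=M^{-1}\sum_iu^i$. Let $\hat J$ be the orthogonal projection of $M^{-1}\sum_iu^i(z^i)^T$ onto the symmetric block diagonal matrices. Update $(x,g,S)$ by (2.5).

**Step 4:** Replace $\alpha$ by $(1-\theta)\alpha$ and $k$ by $k+1$, and return to Step 1.

Only Step 1 accesses the functions $\varphi_j$, so one iteration is one round. Step 2 recovers a primal point and has no effect on later iterations.

## 4 Convergence

We begin with a criterion for an average of points of $\Gamma$ to be nearly optimal.

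**Lemma 4.1.** *Let $(y,s)$ be a square integrable random point of $\Gamma$, and let $(\xi,\eta)=(y+\alpha s,s+\alpha y)$. Suppose that, for some $K\ge0$,*

$$\mathbb E\xi\in\mathcal L,\qquad\mathbb E\eta\in\mathcal L^\perp,\qquad\mathbb E\langle\xi-\mathbb E\xi,\eta-\mathbb E\eta\rangle\le K\alpha.$$

*Put $B=\sqrt{2K+8}$. Then*

$$\mathbb E(|y|^2+|s|^2)\le B^2,\qquad\operatorname{dist}(\mathbb Ey,\mathcal L)\le B\alpha,$$

$$-B\alpha\le\varphi(\mathbb Ey)-\varphi(x^*)\le\mathbb E\varphi(y)-\varphi(x^*)\le(K+4+B)\alpha.$$

**Proof.** The vectors $\mathbb E\xi-x^*$ and $\mathbb E\eta-g^*$ are orthogonal, so $\mathbb E\langle\xi-x^*,\eta-g^*\rangle\le K\alpha$. Let $d=\langle y-x^*,s-g^*\rangle$. Monotonicity gives $d\ge0$, and hence $\langle y,s\rangle\ge-|y|-|s|$. Therefore

$$\begin{aligned}\langle\xi-x^*,\eta-g^*\rangle&=d+\alpha\langle y-x^*,y\rangle+\alpha\langle s,s-g^*\rangle+\alpha^2\langle y,s\rangle\\&\ge d+\alpha\bigl(|y|^2+|s|^2-2|y|-2|s|\bigr)\\&\ge d+\tfrac\alpha2\bigl(|y|^2+|s|^2\bigr)-4\alpha.\end{aligned}$$

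Taking expectations gives the first bound, together with $\mathbb Ed\le(K+4)\alpha$. The second bound follows from $\mathbb Ey+\alpha\mathbb Es\in\mathcal L$, and it implies $|\langle g^*,\mathbb Ey\rangle|\le B\alpha$. The remaining bounds follow from Jensen's inequality, from $g^*\in\partial\varphi(x^*)$, and from

$$\varphi(y)-\varphi(x^*)\le\langle s,y-x^*\rangle=d+\langle g^*,y\rangle.\qquad\square$$

We shall apply the lemma to $(y(z),s(z))$ for suitable random vectors $z$. By (2.4), its hypotheses hold whenever

$$\mathbb Ez=R\,\mathbb E\,U(z)\qquad\text{and}\qquad\mathbb E|z-\mathbb Ez|^2\le Km. \tag{4.1}$$

Indeed, with $u=U(z)$, the first condition gives $\mathbb E(z+u)=2P\,\mathbb Eu$ and $\mathbb E(z-u)=-2(I-P)\mathbb Eu$. The second gives

$$\mathbb E\langle\xi-\mathbb E\xi,\eta-\mathbb E\eta\rangle=\sigma^2\bigl(\mathbb E|z-\mathbb Ez|^2-\mathbb E|u-\mathbb Eu|^2\bigr)\le K\alpha.$$

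**Lemma 4.2.** *If $\rho\le1/4$, then $\|S\|,\|S^{-1}\|\le2/\sqrt\alpha$ and $\|y(Z)\|_2+\|s(Z)\|_2\le C$.*

**Proof.** Apply (2.1) to the points (2.4) at $Z$ and $Z+tv$, where $|v|=1$. The left side of its first inequality is at most $\sigma^2t^2$. Take expectations, use Jensen's inequality and Lemma 2.3(iii), divide by $\sigma^2t^2$, and let $t\to0$. This gives

$$\tfrac\alpha2\bigl(|S(I+J)v|^2+|S^{-T}(I-J)v|^2\bigr)\le1.$$

Since $\|J\|\le1/4$, the bounds on $S$ follow.

By Lemma 2.3(iii), the continuous map $b\mapsto R\,\mathbb E\,U(Z+b)$ sends the ball $|b|\le1/2$ into itself. By Brouwer's theorem it has a fixed point $b$ there. The vector $z=Z+b$ satisfies (4.1) with $K=1$. Lemma 4.1 therefore bounds $\|y(Z+b)\|_2$ and $\|s(Z+b)\|_2$ by $\sqrt{10}$. Finally, (2.1) and (2.4) give

$$|y(Z+b)-y(Z)|\le2\sigma\|S\|\,|b|\le2,$$

and the same bound holds for $s$. □

We can now estimate the effect of Step 4.

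**Lemma 4.3.** *Let $\rho\le1/4$ and $0\le\theta\le1/2$. Replacing $\alpha$ by $\alpha'=(1-\theta)\alpha$ increases the residual by at most $C\theta\sqrt m$.*

**Proof.** Let $U'$ and $\sigma'=\sigma\sqrt{1-\theta}$ belong to the new state. Fix $z$, and write $y,s,u$ for $y(z),s(z),U(z)$. In the new state, the point $(y+\alpha's,s+\alpha'y)\in\Gamma_{\alpha'}$ has coordinates $(\tilde z,\tilde u)$ given by

$$\tilde z+\tilde u=\frac\sigma{\sigma'}(z+u)-\frac{\theta\alpha}{\sigma'}S^{-1}s,\qquad\tilde z-\tilde u=\frac\sigma{\sigma'}(z-u)-\frac{\theta\alpha}{\sigma'}S^Ty.$$

By Lemma 2.1, $\tilde u=U'(\tilde z)$. Nonexpansiveness, Lemma 4.2 and the identity $\sqrt\alpha/\sigma=\sqrt m$ give

$$|U'(z)-u|\le|\tilde z-z|+|\tilde u-u|\le C\theta\bigl(|z|+|u|\bigr)+C\theta\sqrt m\,\bigl(|y|+|s|\bigr).$$

Lemmas 2.3(ii) and 4.2 now show that $\|U'(Z)-U(Z)\|_2\le C\theta\sqrt m$. The assertion follows from Lemma 2.3(i). □

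To control the sampling errors we use two standard results.

- *Bernstein's inequality in a Hilbert space* [Pin94]. Let $X_1,\dots,X_M$ be independent and centered, with $\mathbb E|X_i|^p\le\frac12p!\,B^p$ for all integers $p\ge2$. Then their average has norm at least $t$ with probability at most $2\exp(-Mt^2/(2B^2+2Bt))$.
- *The $\epsilon$-net theorem* [HaW87, BEHW89]. For a family of sets of VC dimension at most $m$, an independent sample of size $C_\beta(m+\ln(2/\delta'))$ meets every member of probability at least $\beta$, except with probability $\delta'$. The constant $C_\beta$ depends only on $\beta$.

**Lemma 4.4.** *There are absolute constants $r\in(0,\min\{r_0,1/4\}]$, $K$ and $C_2$ with the following property. Suppose $\rho\le r$, $\delta'\in(0,1)$ and $M\ge C_2m^2\ln(2/\delta')$. Then each of the following events has probability at least $1-\delta'$:*

(i) *problem (3.2) is feasible and its value is at most $Km$;*

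(ii) *$|\hat a-a|+\|\hat J-J\|_F\le r^2$.*

**Proof.** Put $V(z)=z-RU(z)$. For a unit vector $v$, let $X=\langle v,V(Z)\rangle$. Then

$$|\mathbb EX|\le r,\qquad\mathbb E\,X\langle v,Z\rangle=1-\langle v,RJv\rangle\ge3/4,$$

so $\mathbb EX^2\ge9/16$. Since $X$ is a 2-Lipschitz function of $Z$, Gaussian concentration gives $\mathbb EX^4\le C$. By Hölder's inequality,

$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge c_2$$

for an absolute constant $c_2>0$. Fix $r=\min\{r_0,1/4,c_2/2\}$. Then $\mathbb E\max\{X,0\}\ge c_2/4$. The Cauchy–Schwarz inequality gives $\Pr(X>0)\ge2\beta$ for an absolute constant $\beta>0$.

Let $K=1/\beta$. By Markov's inequality, each set

$$\{z:\ \langle v,V(z)\rangle>0,\ |z|^2\le Km\},\qquad|v|=1,$$

has Gaussian measure at least $\beta$. These sets are preimages of homogeneous halfspaces, restricted to a fixed ball, so their VC dimension is at most $m$. If $C_2$ is large, the sample meets all of them with probability at least $1-\delta'$. By separation, the origin then lies in the convex hull of $\{V(z^i):|z^i|^2\le Km\}$. This proves (i).

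For (ii), note that $|U(z)|\le|a|+\mathbb E|z-Z|\le1+|z|+\sqrt m$. Hence the pair $(U(Z),U(Z)Z^T)$ has norm at most $C(m+|Z|^2)$. After centering, it satisfies Bernstein's condition with $B=Cm$. The projection in Step 3 fixes $J$, so it does not increase the error. Taking $t=r^2/2$ proves (ii) for large $C_2$. □

**Theorem 4.5.** *There are absolute constants $c_1,C_1,C_3$ with the following property. Suppose (3.1) holds. Apply Algorithm 3.1 to the rescaled problem, and express its points in the original scale. Then, with probability at least $1-\delta$, for all $k\ge1$:*

(i) *$\bar y^k\in\operatorname{dom}\varphi$ and $|\bar y^k|\le C_3D$;*

(ii) *$\operatorname{dist}(\bar y^k,\mathcal L)\le C_3D\,(1-c_1/\sqrt m)^k$;*

(iii) *both $\varphi(\bar y^k)$ and the average $\sum_i\lambda_i\varphi(y^i)$ at iteration $k$ are within $C_3GD\,(1-c_1/\sqrt m)^k$ of $\varphi(x^*)$.*

**Proof.** Take $r$ from Lemma 4.4. Choose $c_1$ so that the increase in Lemma 4.3 is at most $r/10$, and let $C_1=4C_2$. At iteration $k$, the sample is then large enough for Lemma 4.4 with $\delta'=\delta/(2k(k+1))$.

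Points of $\Gamma_1$ satisfy $\xi=\eta$. Hence $U\equiv0$ and $\rho=0$ in the initial state. Suppose that $\rho\le r$ at the start of iteration $k$. Conditionally on the past, both events of Lemma 4.4 occur with probability at least $1-\delta/(k(k+1))$. When they do, Theorem 2.4 and Lemma 4.3 give $\rho\le0.9r+0.1r$ at the start of the next iteration. Thus both events occur at all iterations with probability at least $1-\delta$.

In that case, the random vector taking the value $z^i$ with probability $\lambda_i$ satisfies (4.1). Lemma 4.1 with $\alpha=(1-\theta)^{k-1}$ gives (i)–(iii). □

**Corollary 4.6.** *Let $h$ be closed proper convex and let $f$ be finite and convex. Suppose that $F$ has a minimizer of norm at most $D$, and that $f$ is $G$-Lipschitz on the ball of radius $(C_3+2)D$ about the origin. Apply Algorithm 3.1 as in Example 1.1, and let $\bar x^k$ be the first block of $\bar y^k$. Then (1.3) holds with probability at least $1-\delta$.*

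**Proof.** Since $f$ is finite, at the minimizer $\hat x$ there is $\hat g\in\partial f(\hat x)$ with $-\hat g\in\partial h(\hat x)$. Moreover, $|\hat g|\le G$. So (3.1) holds with the bounds $\sqrt2D$ and $\sqrt2G$. We may assume that $C_3$ has been enlarged so that Theorem 4.5(i) holds with $C_3/\sqrt2$ in place of $C_3$. Both blocks of $\bar y^k$ then lie in the ball where $f$ is $G$-Lipschitz. Hence

$$F(\bar y_1^k)\le\varphi(\bar y^k)+G\,|\bar y_1^k-\bar y_2^k|,$$

and the claim follows from Theorem 4.5(ii)–(iii). □

Overestimating $G$ or $D$ affects the number of rounds only through a logarithm. Keeping the best point found so far makes the objective values monotone and preserves (1.3).

## 5 A lower bound for arbitrary models

The notation in this section is independent of §§2–4. Let $\mathbb B$ be the closed unit ball of $\mathbb R^n$. We minimize $F=h+f$ over $\mathbb B$, where both functions are convex and 1-Lipschitz on $\mathbb R^n$.

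A *subproblem* consists of a choice of $p\in\{h,f\}$ and of a closed proper convex function $\psi$ with $\psi(x)/|x|\to\infty$ as $|x|\to\infty$. Its *answer* is a triple

$$(x,g,p(x))\qquad\text{with}\qquad g\in\partial p(x),\quad-g\in\partial\psi(x).$$

Such a triple exists, and $x$ minimizes $p+\psi$. The answer is unique for the subproblems (1.2). In general, a *selection rule* that belongs to the instance chooses one. Taking for $\psi$ the indicator function of a point gives a subgradient oracle.

A *$(k,M)$-method* runs for $k\ge1$ rounds, poses at most $M\ge1$ subproblems in each, and outputs $\hat x\in\mathbb B$. Its choices are arbitrary measurable functions of a random seed and of the answers from earlier rounds.

We shall construct a random instance that is hard for all such methods. Fix a real number $K$ with

$$4\le K\le\frac1{250}\sqrt{\frac n{\ln(2kM)}}. \tag{5.1}$$

### 5.1 The construction

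Put $q=e^{-1/K}$, $T=2k+1$ and $d=1+\lceil2K\ln K\rceil$. Then

$$d\le\frac n2,\qquad q^2\ge0.6,\qquad q^{(d-1)/2}\le\frac1K\le1-q^2,\qquad1-q\ge\frac1{2K}. \tag{5.2}$$

Let $s_t=q^t$ for $1\le t\le T+1$, let $s_{T+2}=0$, and let $r_t=s_t/10$.

For $t=1,\dots,T+2$, draw $v_t$ uniformly from the unit sphere of $V_{t-1}$. Here $V_t$ denotes the orthogonal complement of $\{v_\tau:\max\{0,t-d\}<\tau\le t\}$. Any $d+1$ consecutive directions are orthonormal. Define

$$x_t=x_{t-1}+s_tv_t,\qquad g_t=-g_{t-1}-s_tv_t,\qquad x_0=g_0=0.$$

Odd indices will belong to $f$ and even ones to $h$. Summing over groups of $d$ consecutive directions gives

$$|x_t|,\ |g_t|\le(1-q^2)^{-1/2}(1-q^d)^{-1}\le2\sqrt K. \tag{5.3}$$

For $1\le t\le T$ put

$$\begin{aligned}\Delta x_t&=x_{t+2}-x_t=s_{t+1}v_{t+1}+s_{t+2}v_{t+2},\\\Delta g_t&=g_{t+2}-g_t=s_{t+1}v_{t+1}-s_{t+2}v_{t+2},\\\omega_t&=\tfrac12\langle\Delta g_t,\Delta x_t\rangle=\tfrac12(s_{t+1}^2-s_{t+2}^2).\end{aligned}$$

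Define levels by $b_1=b_2=0$ and $b_{t+2}=b_t+\langle g_t,\Delta x_t\rangle+\omega_t$.

The walls are given by symmetric matrices $B_t$. We let $B_t=r_tI$ on $V_t$, and

$$B_tv_\tau=r_t\,q^{(d-t+\tau)/2}\,v_\tau\qquad\text{for }\max\{0,t-d\}<\tau\le t.$$

Thus the weight of a direction drops when the direction is drawn. It then decays at half the common rate until it rejoins the other weights. The matrices $B_t$ and $B_{t+1}$ have a common orthonormal eigenbasis, and comparing eigenvalues gives

$$\|B_t\|\le r_t,\qquad|B_{t+1}e|\le q^{1/2}|B_te|\quad\text{for all }e. \tag{5.4}$$

Consider the convex functions

$$\begin{aligned}\ell_t(x)&=b_t+\langle g_t,x-x_t\rangle+|B_t(x-x_t)|-r_t^2,\\\mu_t(g)&=\langle g,x_t\rangle-b_t+|B_t(g-g_t)|.\end{aligned}$$

On the ellipsoid $x_t+B_t\mathbb B$ we have $\ell_t(x)\le b_t+\langle g_t,x-x_t\rangle$. Restricting the supremum that defines the conjugate $\ell_t^*$ to this ellipsoid shows that $\mu_t\le\ell_t^*$.

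Starting from $p_{-1}=p_0=0$, define

$$p_t=\Bigl(\max\bigl\{(\max\{p_{t-2},\ell_t\})^*,\ \mu_t\bigr\}\Bigr)^*,\qquad t=1,\dots,T+2. \tag{5.5}$$

The function $p_t$ depends only on $v_1,\dots,v_t$.

**Lemma 5.1.**

(i) *For $t\ge1$, the function $p_t$ is finite, convex and $3\sqrt K$-Lipschitz, with $p_t\ge\ell_t$ and $p_t^*\ge\mu_t$. In particular, $p_t(x_t)\le b_t$.*

(ii) *Suppose $g\in\partial p_t(x)$, $p_t(x)\ge\ell_{t+2}(x)$ and $p_t^*(g)\ge\mu_{t+2}(g)$. Then $g\in\partial p_{t+2}(x)$ and $p_{t+2}(x)=p_t(x)$.*

**Proof.** By (5.3) and induction, $\max\{p_{t-2},\ell_t\}$ is finite and $3\sqrt K$-Lipschitz. The outer maximum in (5.5) is therefore closed, proper and convex, with domain in $3\sqrt K\,\mathbb B$. It equals $p_t^*$ and lies between $\mu_t$ and $\ell_t^*$. This gives (i).

For (ii), let $\tilde p=\max\{p_t,\ell_{t+2}\}$. It majorizes $p_t$ and agrees with it at $x$. Hence $g\in\partial\tilde p(x)$, $x\in\partial\tilde p^*(g)$ and $\tilde p^*(g)=p_t^*(g)$. In turn, $p_{t+2}^*$ majorizes $\tilde p^*$ and agrees with it at $g$. Hence $x\in\partial p_{t+2}^*(g)$, and Fenchel's equality completes the proof. □

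### 5.2 Persistence of answers

For $1\le t\le T$, call a vector $e$ *$t$-good* if

$$s_{t+j}\,|\langle v_{t+j},e\rangle|\le\frac{|B_te|}{4K}\qquad\text{for }j=1,2.$$

**Lemma 5.2.** *Let $g\in\partial p_t(x)$, where $1\le t\le T$. If $x-x_t$ and $g-g_t$ are $t$-good, then $g\in\partial p_{t+2}(x)$ and $p_{t+2}(x)=p_t(x)$.*

**Proof.** We first show that, for $\Delta\in\{\Delta x_t,\Delta g_t\}$,

$$|B_{t+2}\Delta|+r_t^2-r_{t+2}^2\le\omega_t. \tag{5.6}$$

If $t<T$, then (5.2) gives $\omega_t\ge0.3\,s_t^2(1-q^2)$, while

$$|B_{t+2}\Delta|\le2s_tr_tq^{(d-1)/2}\le0.2\,s_t^2(1-q^2),\qquad r_t^2-r_{t+2}^2\le0.02\,s_t^2(1-q^2).$$

If $t=T$, then $B_{T+2}=0$ and $\omega_T\ge0.3\,s_T^2\ge r_T^2$. This proves (5.6).

For a $t$-good vector $e$, (5.2) and (5.4) give

$$|\langle\Delta,e\rangle|\le(1-q)|B_te|\le|B_te|-|B_{t+2}e|. \tag{5.7}$$

With $e=x-x_t$ and $e'=g-g_t$, the definitions yield

$$\begin{aligned}\ell_t(x)-\ell_{t+2}(x)&=\omega_t-\langle\Delta g_t,e\rangle+|B_te|-|B_{t+2}(e-\Delta x_t)|-r_t^2+r_{t+2}^2,\\\mu_t(g)-\mu_{t+2}(g)&=\omega_t-\langle\Delta x_t,e'\rangle+|B_te'|-|B_{t+2}(e'-\Delta g_t)|.\end{aligned}$$

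Both expressions are nonnegative by (5.6), (5.7) and the triangle inequality. The claim follows from Lemma 5.1. □

**Lemma 5.3.** *Let $e$ be a function of $v_1,\dots,v_t$ and of a seed independent of all the directions. Then $e$ fails to be $t$-good with probability at most $4\exp(-n/(6400K^2))$.*

**Proof.** Fix $j\in\{1,2\}$, and condition on the seed and on $v_1,\dots,v_{t+j-1}$. Let $\Pi$ be the orthogonal projector onto $V_{t+j-1}$, whose dimension is at least $n/2$.

A uniform unit vector in dimension $\nu$ has inner product at least $\kappa$ with a fixed unit vector with probability at most $e^{-\nu\kappa^2/2}$ [Bal97]. Hence $|\langle v_{t+j},e\rangle|\le|\Pi e|/(40K)$, except with probability $2\exp(-n/(6400K^2))$. It remains to note that

$$s_{t+j}|\Pi e|\le10\,r_{t+j-1}|\Pi e|\le10\,|B_{t+j-1}e|\le10\,|B_te|.\qquad\square$$

**Theorem 5.4.** *Suppose (5.1) holds. For every $(k,M)$-method there are convex 1-Lipschitz functions $h,f$ on $\mathbb R^n$ and a selection rule such that, with probability at least $9/10$,*

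$$F(\hat x)-\min_{\mathbb B}F\ge\frac1{24K}\exp\Bigl(-\frac{4(k+1)}K\Bigr).$$

**Proof.** We work on the ball $2\sqrt K\,\mathbb B$ with $f=p_{T+2}$ and $h=p_{T+1}$. Replacing each function $p$ by $p(2\sqrt K\,\cdot)/(6K)$ gives an instance of the required class.

*The selection rule.* For a given $\psi$, the *candidate of level $t$* is the answer for $p_t$ whose pair $(x,g)$ has least norm. These pairs form a nonempty closed convex set, so the candidate is well defined. *Rule $t$* returns the candidate of the least level $\tau$ such that $1\le\tau\le t$, $\tau\equiv t\pmod2$, and the candidate is an answer for each of $p_\tau,p_{\tau+2},\dots,p_t$.

The instance uses rule $T+2$ for $f$ and rule $T+1$ for $h$. Note that if the triple returned by rule $t$ is also an answer for $p_{t+2}$, then rule $t+2$ returns the same triple.

*A simulated run.* In round $i$, answer the subproblems for $f$ by rule $2i-1$ and those for $h$ by rule $2i$. After round $k$, evaluate the output $\hat x$ by rule $T$, taking for $\psi$ the indicator function of $\{\hat x\}$. By induction on the rounds, an answer produced by rule $t_0$ depends only on the seed and on $v_1,\dots,v_{t_0}$.

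Let $\mathcal E$ be the following event: for every answer $(x,g,\cdot)$ in this run, produced by rule $t_0$ say, both $x-x_t$ and $g-g_t$ are $t$-good for all $t\in\{t_0,t_0+2,\dots\}$ with $t\le T$. By Lemma 5.3 and (5.1), the event $\mathcal E$ fails with probability at most

$$8(kM+1)(k+1)\,e^{-n/(6400K^2)}\le8(2kM)^2(2kM)^{-9}<\tfrac1{10}.$$

On $\mathcal E$, Lemma 5.2 shows that every simulated answer remains valid at all later levels of the same parity. The simulated and actual runs therefore coincide, and $f(\hat x)=p_T(\hat x)$.

*The error.* Put $s=s_{T+1}$, $e=\hat x-x_T$ and

$$b=b_T+\langle g_T,x_{T+1}-x_T\rangle+b_{T+1}.$$

Since $x_{T+2}=x_{T+1}$ and $\omega_T=s^2/2$, Lemma 5.1(i) gives $F(x_{T+1})\le b+s^2/2$. This point is feasible by (5.3).

On $\mathcal E$ the vector $e$ is $T$-good. Using $g_T+g_{T+1}=-sv_{T+1}$, we get

$$\begin{aligned}F(\hat x)\ge\ell_T(\hat x)+\ell_{T+1}(\hat x)&\ge b+s^2-s\langle v_{T+1},e\rangle+|B_Te|-2r_T^2\\&\ge b+s^2-2r_T^2.\end{aligned}$$

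The error is thus at least $s^2/2-2r_T^2\ge s^2/4=e^{-4(k+1)/K}/4$. Rescaling divides it by $6K$. By Fubini's theorem, some realization of the directions gives this error with probability at least $9/10$ over the seed. □

Fix an integer $A\ge3$. Let $\mathcal R(n,\epsilon)$ be the least $k$ for which some $(k,n^A)$-method has error at most $\epsilon$ with probability at least $2/3$, on every instance and for every selection rule.

**Corollary 5.5.** *There is $c_A>0$ such that the following holds for all sufficiently large $n$. If $e^{-n}\le\epsilon\le1/n$, then*

$$c_A\sqrt{\frac n{\ln n}}\,\ln\frac1\epsilon\ \le\ \mathcal R(n,\epsilon)\ \le\ C\sqrt n\,\ln\frac1\epsilon.$$

*If $1/n\le\epsilon\le1/2$, then*

$$c_A\min\Bigl\{\frac1\epsilon,\sqrt{\frac n{\ln n}}\Bigr\}\ \le\ \mathcal R(n,\epsilon)\ \le\ C\min\Bigl\{\frac1\epsilon,\sqrt n\,\ln\frac1\epsilon\Bigr\}.$$

**Proof.** Add the indicator function of $\mathbb B$ to $h$; in subproblems it can be absorbed into $\psi$. Corollary 4.6 then gives $O(\sqrt n\ln(1/\epsilon))$ rounds, each with $O(n^2\ln n)\le n^A$ subproblems. The averaged primal-dual method of [ChP11, Theorem 1] has error $O(1/k)$ after $k$ proximal steps for each function, because the primal and dual domains both lie in $\mathbb B$. This proves the upper bounds.

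For the lower bounds let $k=\mathcal R(n,\epsilon)$, which is at most $n^2$ for large $n$. Then (5.1) holds for

$$4\le K\le K_*:=\frac1{250}\sqrt{\frac n{(A+3)\ln n}}.$$

If $\epsilon\le1/n$, take $K=K_*$. Since $24K_*\le\epsilon^{-1/2}$, Theorem 5.4 gives $k+1\ge(K_*/8)\ln(1/\epsilon)$. If $\epsilon\ge1/n$, then either $k>K_*$, or the choice $K=\max\{k,4\}$ gives $\epsilon\ge e^{-5}/(96k)$. □

## 6 Application to stochastic programming

Consider a convex multistage problem with $N$ scenarios of probabilities $\pi_j>0$. Write the decisions of scenario $j$ as $(x_j,w_j)$. The vector $x_j\in\mathbb R^\nu$ collects the variables subject to nonanticipativity, and $w_j$ collects all the others. Let the scenario costs $\Psi_j$ be closed proper convex functions with bounded domains. Then

$$\varphi_j(x_j)=\pi_j\min_{w_j}\Psi_j(x_j,w_j)$$

is closed proper convex, and the problem has the form (1.4) with $m=N\nu$.

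Step 1 of Algorithm 3.1 consists of scenario subproblems of the form

$$\min_{y_j,w_j}\Bigl\{\pi_j\Psi_j(y_j,w_j)-\langle c_j,y_j\rangle+\tfrac12\langle y_j,H_jy_j\rangle\Bigr\}.$$

These are the subproblems of [RoW91], with random prices and a separate penalty matrix for each scenario. Average their solutions $(y_j^i,w_j^i)$ with the weights found in Step 2. The resulting decisions satisfy all scenario constraints.

Suppose that (3.1) holds. By Theorem 4.5, with probability at least $1-\delta$, after $O(\sqrt{N\nu}\,\log(1/\epsilon))$ rounds these decisions are within $\epsilon D$ of the nonanticipativity subspace, and their expected cost is within $\epsilon GD$ of the optimal value. For given $D$ and $G$, this bound does not depend on the number of private variables, on the number of scenario constraints, or on whether those constraints are linear.

Two questions remain open. One is the factor $\sqrt{\ln n}$ between the bounds in the first part of Corollary 5.5. The other is the smallest batch size for which $O(\sqrt n\log(1/\epsilon))$ rounds suffice.
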